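# A Sharp Lower Bound for the Increments of the Random Assignment Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Consider $m$ jobs and $n$ machines, and record for each machine the cost of the cheapest $k$-assignment that does without it. For i.i.d. exponential costs, Nair, Prabhakar and Sharma [Random Structures Algorithms 27 (2005), 413–444] showed that the increments between these ordered values are exponential, with means that are terms of the Coppersmith-Sorkin formula. We prove that their case is extremal. If any fixed nonnegative matrix is added to the exponential costs, then for each $k$ the increments jointly dominate independent exponentials with the same rates. We also determine when equality holds. If instead some of the exponential costs are replaced by zeroes, the inequality reverses, and each increment either vanishes or keeps its exponential law. This gives the simpler proof, requested by those authors, that for $k=m<n$ the increments are independent of the positions of the row minima. For $k=m<n$ and independent log-concave costs, we bound the density of every increment.

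## 1. INTRODUCTION

Let $\mathbf A$ be an $m\times n$ matrix of costs. A $k$-assignment, or matching of size $k$, is a set of $k$ entries in distinct rows and columns. Write $V_0^k$ for the smallest weight of such a matching. For i.i.d. exponential costs of mean 1, Coppersmith and Sorkin [4], extending a conjecture of Parisi [11], predicted that

$$\mathbb E(V_0^k)=\sum_{i,j\ge0,\ i+j<k}\frac1{(m-i)(n-j)}.\tag{1.1}$$

This was proved by Linusson and Wästlund [7] and by Nair, Prabhakar and Sharma [10].

The second proof explains the individual terms. Deleting one column at a time produces a chain of optimal weights $V_0^k<V_1^k<\dots<V_k^k<V_0^{k+1}$. Each increment along this chain is exponential, and its mean is one term of (1.1).

We ask what remains of this when the costs are $\mathbf D+\mathbf C$, where $\mathbf C$ is i.i.d. exponential and $\mathbf D\ge0$ is chosen by an adversary. The total cost can only go up. The increments, however, are not monotone in the entries, and the adversary might hope to bring several of the $V_t^k$ close together. Our main result is that no choice of $\mathbf D$ helps. For every $m$, $n$ and $k$, the law found in [10] is a stochastic lower bound for the whole vector of increments of size $k$.

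The proof rests on one combinatorial identity and an integration by parts. The same identity gives the opposite bound for matrices with zeroes, and it answers the question with which [10] ends.

### 1.1. Background and Related Work

The closest results are Theorems 2.4 and 6.3 of [10], which treat $\mathbf D=\mathbf 0$. The memorylessness argument used there for the first increment adapts to general $\mathbf D$. The higher increments are reached by passing to a smaller matrix that is again i.i.d. exponential, and that step is not available to us.

Other exact results also need special cost distributions. The expected optimum is known for exponential matrices with zeroes [7] and for rate matrices of rank one [14]. Wästlund gave a short proof of (1.1) in [15] and a recursion for the moment generating function in [16]. For i.i.d. rows, Xu [17] expresses the expected optimum as a Dirichlet average. For i.i.d. uniform costs, Mordant [8] shows that the gaps of a dual potential are asymptotically independent exponentials, and derives a central limit theorem.

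For arbitrary base costs, the standard tools are the isolation lemma [9] and its continuous versions [1]. These control the gap between the best solution and the next one. Friedlander [5] identifies the worst base costs for a related quantity, the stability radius of the optimizer. We know of no earlier sharp bound for the higher increments, or their joint law, under arbitrary base costs. Our theorem resembles a comparison due to Śniady [12], by which adding a fixed matrix to a complex Gaussian matrix stochastically increases its singular values.

Three of our tools are borrowed. Padding with zeroes is taken from [10]. The tree in Lemma 4.3 is the linkage tree of Sturmfels and Zelevinsky [13]; see also [10, Lemma 4.10], [2, Theorem 3.5] and the shortest-path construction in [8]. The one-variable identity (5.2) is the usual one in Stein's method for the exponential law [3]. The new ingredient is the set of entries in Definition 4.4.

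Section 2 states the results and Section 3 outlines the argument. Section 4 contains the combinatorics, and Section 5 proves the lower bound. Section 6 treats zeroes and log-concave costs. Section 7 gives two examples that limit further extensions.

### 1.2. Conventions

1. An $\exp(\lambda)$ variable has mean $1/\lambda$. The matrix $\mathbf C$ is $m\times n$ with i.i.d. $\exp(1)$ entries.
2. Matrices are boldface and matchings are calligraphic. The column that $\mathcal M$ assigns to row $i$ is $\mathcal M(i)$.
3. A matrix is *generic* if distinct matchings have distinct weights.
4. For random vectors, $Z\succeq Z'$ means that they can be coupled so that $Z\ge Z'$ in every coordinate.

## 2. PRELIMINARIES

Fix $m,n\ge1$ and $k$ with $0\le k\le m$ and $k<n$. Let $W_c$ be the smallest weight of a matching of size $k$ that avoids column $c$. At least $n-k$ of the $W_c$ equal $V_0^k$. Denote the remaining $k$ values by $V_1^k\le\dots\le V_k^k$.

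**Definition 2.1 (Increments).** *Set $\delta_t=V_{t+1}^k-V_t^k$ for $0\le t<k$. If $k<m$, also set $\delta_k=V_0^{k+1}-V_k^k$. The vector of these increments is $\delta(\mathbf A)$. For the same indices $t$, let*

$$r_t=(m-t)(n-k+t),$$

*and let $Y=(Y_t)$ have independent coordinates $Y_t\sim\exp(r_t)$.*

When $k=m$, these are the increments of the T-matchings of [10]. For instance, take $k=2$ and

$$\mathbf A=\begin{pmatrix}1&4&9\\2&7&6\end{pmatrix}.\tag{2.1}$$

Then $(W_1,W_2,W_3)=(10,7,6)$ and $\delta=(1,3)$. Raising the top left entry to 2 gives $\delta=(2,2)$, so a larger matrix can have a smaller increment.

Here is the main result.

**Theorem 2.2.** *Let $\mathbf D$ be any fixed nonnegative $m\times n$ matrix. Then*

$$\delta(\mathbf D+\mathbf C)\succeq Y.$$

*In particular, $\mathbb E(\delta_t)\ge1/r_t$ for all $t$. The cases of equality are as follows.*

- *Let $k=m$. If every row of $\mathbf D$ is constant, then $\delta$ has the law of $Y$. Otherwise $\mathbb E(\delta_t)>1/r_t$ for every $t$.*
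- *Let $k<m$. If $\mathbf D=\mathbf 0$, then $\delta$ has the law of $Y$. Otherwise $\mathbb E(\delta_k)>1/r_k$.*

**Remark 2.3.** Adding a constant to all entries leaves $\delta_0,\dots,\delta_{k-1}$ unchanged, so the bound on these increments holds for every real $\mathbf D$. For $k=m$, the difference $W_c-V_0^m$ is the premium that machine $c$ earns in a Vickrey auction [6]. The premiums add up to $\sum_t(m-t)\delta_t$. Whatever $\mathbf D$ is, their expected total is therefore at least $\frac1{n-m}+\dots+\frac1{n-1}$.

The next theorem goes in the opposite direction.

**Theorem 2.4.** *Let $\mathbf A$ have independent nonnegative entries.*

*(i) Suppose the law of each entry consists of a possible atom at 0 and a density $g$ on $(0,\infty)$ with $e^xg(x)$ nonincreasing. The laws may differ between entries. Then $Y\succeq\delta(\mathbf A)$.*

*(ii) Suppose the entries in a prescribed set of positions are zero and all the others are $\exp(1)$. Then $\delta(\mathbf A)$ has the law of $(\xi_tY_t)_t$, where $\xi$ is a random 0–1 vector independent of $Y$.*

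Our third theorem covers, for example, uniform or Gaussian perturbations of an arbitrary matrix.

**Theorem 2.5.** *Let $k=m<n$, and let the entries of $\mathbf A$ be independent with log-concave densities bounded by $\phi$. Then $\delta_t$ has a density bounded by $\phi\,(r_t+2m)$.*

For i.i.d. $\exp(\phi)$ costs the density at zero is $\phi r_t$. The bound is thus asymptotically sharp whenever $r_t/m\to\infty$.

Before turning to the proofs we draw two consequences.

**Corollary 2.6.** *If the entries of $\mathbf A$ are independent exponentials with arbitrary rates in $[\lambda,\mu]$, where $\lambda>0$, then $Y/\lambda\succeq\delta(\mathbf A)\succeq Y/\mu$.*

*Proof.* Theorem 2.4(i), applied to $\lambda\mathbf A$, gives the upper bound. For $\rho\le1$, an $\exp(\rho)$ variable is distributed as an $\exp(1)$ variable plus an independent variable that is 0 with probability $\rho$ and $\exp(\rho)$ otherwise. This is checked by Laplace transforms. Hence $\mu\mathbf A$ has the law of $\mathbf D+\mathbf C$ with $\mathbf D\ge0$ independent of $\mathbf C$. Condition on $\mathbf D$ and apply Theorem 2.2. ∎

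The case $m=n-1$ of the next statement is Property 1 of [10, Section 7], where a proof avoiding the machinery of that paper is requested.

**Corollary 2.7.** *Let $k=m<n$. Conditionally on the positions of the row minima of $\mathbf C$, the vector $\delta(\mathbf C)$ has the law of $Y$.*

*Proof.* Subtract from each row its minimum. This does not change $\delta$. Given the positions, the new matrix has one zero in each row and i.i.d. $\exp(1)$ entries elsewhere, so Theorem 2.4(ii) applies. The increments of $\mathbf C$ are almost surely positive by Lemma 4.1 below, so every $\xi_t$ equals 1. ∎

## 3. A SKETCH OF THE PROOF OF THEOREM 2.2

After padding, the matrix has $N-1$ rows and $N$ columns. The increments become the gaps between the $N$ optimal weights obtained by deleting a column, and the rate attached to the $j$th gap is $j(N-j)$.

1. We find exactly $j(N-j)$ *active* entries. Raising them all at unit speed widens the $j$th gap at unit speed and leaves the other gaps alone.
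2. Whether an entry is active does not depend on its own value, so we can integrate by parts in each entry separately. The main terms add up to the rate $j(N-j)$, and the boundary terms all have the same sign.
3. The resulting differential inequality bounds the $j$th gap conditionally on all the others.
4. Equality holds only when the boundary terms vanish, and this determines $\mathbf D$.

## 4. SOME COMBINATORIAL PROPERTIES OF THE INCREMENTS

We first record that the increments are positive, as in [10, Corollary 4.2].

**Lemma 4.1.** *If $\mathbf A$ is generic, then $\delta_t>0$ for $t<k$. For any $\mathbf A$ and $k<m$, the increment $\delta_k$ is at least the smallest entry of $\mathbf A$.*

*Proof.* Let $\mathcal M$ be the smallest matching of size $k$. Its $k$ columns have $W_c>V_0^k$. Suppose two of them, $c$ and $c'$, have $W_c=W_{c'}$. By genericity, one matching $\mathcal M'$ attains both values and avoids both columns.

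View matchings as sets of edges between rows and columns. In the symmetric difference $\mathcal M\triangle\mathcal M'$, let $P$ be the alternating path ending at $c'$. If $P$ has equally many edges from the two matchings, put $\Gamma=P$. Otherwise $P$ has one extra edge from $\mathcal M$. Some other path $P'$ then has one extra edge from $\mathcal M'$, and we put $\Gamma=P\cup P'$.

The column $c$ is the end of a path whose last edge lies in $\mathcal M$. In either case $c'$ is the only such column in $\Gamma$, so $\Gamma$ misses $c$. Both $\mathcal M\triangle\Gamma$ and $\mathcal M'\triangle\Gamma$ are matchings of size $k$. The first is heavier than $\mathcal M$, so the second is lighter than $\mathcal M'$. It also avoids $c$, which is a contradiction.

For the last claim, fix a column $c$. From the smallest matching of size $k+1$, remove its entry in column $c$, or any entry if it has none there. This shows that $V_0^{k+1}-W_c$ is at least the smallest entry. ∎

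For an $(N-1)\times N$ matrix $\mathbf X=[x_{ic}]$, let $S_c$ be the smallest weight of a matching of size $N-1$ that avoids column $c$. Put $S=S(\mathbf X)=(S_1,\dots,S_N)$. For $y\in\mathbb R^N$, let $\Delta_j(y)$ be the $(j+1)$th smallest coordinate of $y$ minus the $j$th smallest.

**Lemma 4.2 (Padding).** *Suppose that $\mathbf A\ge0$ or that $k=m$. Put $N=m+n-k$. Form $\mathbf X$ from $\mathbf A$ by appending $m-k$ columns of zeroes and then $n-k-1$ rows of zeroes. For $j=n-k+t$ we have*

$$\Delta_j(S)=\delta_t,\qquad j(N-j)=r_t.$$

*All other $\Delta_j(S)$ vanish, and every appended entry is a minimum of its row.*

*Proof.* Let $c$ be a column of $\mathbf A$. A matching of size $N-1$ avoiding $c$ covers the other $n-1$ columns of $\mathbf A$, at most $n-k-1$ of them by appended rows. It therefore uses at least $k$ entries of $\mathbf A$, and exactly $k$ if $k=m$. Conversely, any matching of size $k$ in $\mathbf A$ that avoids $c$ can be completed by zeroes. Hence $S_c=W_c$.

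The same count gives $S_c=V_0^{k+1}$ for an appended column. By Lemma 4.1 this is at least $V_k^k$. The claims follow. ∎

For the rest of this section, $\mathbf X$ is an arbitrary real $(N-1)\times N$ matrix. Let $\mathcal M_c$ be a matching attaining $S_c$. To break ties, number the positions $e$ by distinct integers $\iota(e)$ and prefer the matching with the smallest $\sum_e2^{\iota(e)}$. Then $\mathcal M_c$ does not depend on the entries of column $c$. Following [10], call an entry *marked* if it lies in some $\mathcal M_c$.

**Lemma 4.3.** *There is a spanning tree on the columns with the following property. If $b$ and $b'$ are adjacent, then $\mathcal M_b$ and $\mathcal M_{b'}$ differ in a single row $i$, where $\mathcal M_b(i)=b'$ and $\mathcal M_{b'}(i)=b$. Moreover, each row has two marked entries.*

*Proof.* Adding $\varepsilon2^{\iota(e)}$ to each entry, for small $\varepsilon>0$, makes $\mathbf X$ generic and changes no $\mathcal M_c$. So assume that $\mathbf X$ is generic.

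For $l\ne N$, let $i(l)$ be the row that $\mathcal M_N$ assigns to $l$. For each $c\ne l$, draw an arc $l\to c$ of length $x_{i(l)c}-x_{i(l)l}$. Describe a matching $\mathcal M$ by the arcs $l\to\mathcal M(i(l))$, omitting loops. The matchings of size $N-1$ that avoid $b$ then correspond to vertex-disjoint unions of a path from $b$ to $N$ and some cycles. The total length is the weight of the matching minus $S_N$.

Every cycle has positive length, because $\mathcal M_N$ is the unique optimum avoiding $N$. Thus $\mathcal M_b$ corresponds to the unique shortest path from $b$ to $N$. Terminal segments of shortest paths are again shortest, so these paths form a tree.

If $b'$ is the parent of $b$, the paths of $b$ and $b'$ differ only in the arc $b\to b'$. This gives the stated property with $i=i(b)$. The marked entries of row $i(b)$ are those in columns $b$ and $b'$. ∎

Now split the columns into two nonempty sets $J$ and $L$, and put

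$$U_J=\Big\{y\in\mathbb R^N:\ \max_{c\in J}y_c<\min_{l\in L}y_l\Big\}.$$

**Definition 4.4 (Active entries).** *The entry $e=(i,c)$ is active for $J$ if $c\in J$ and $\mathcal M_c(i)\in L$. We set $a_e=1$ in that case and $a_e=0$ otherwise.*

In (2.1) with $J=\{2,3\}$, the active entries are those with values 4 and 6. The matching $\mathcal M_1$ contains both, while $\mathcal M_2$ and $\mathcal M_3$ contain one each. Part (c) of the next lemma shows that this pattern is general.

**Lemma 4.5.** *The following hold.*

*(a) Exactly $|J||L|$ entries are active.*

*(b) The indicator $a_e$ does not depend on the value $x_e$.*

*(c) There is an integer $\kappa$ such that $\mathcal M_b$ contains $\kappa$ active entries for every $b\in J$, and $\kappa+1$ for every $b\in L$.*

*(d) If $S\in U_J$, then no active entry is a minimum of its row.*

*Proof.* For $c\in J$, the matching $\mathcal M_c$ sends exactly $|L|$ rows into $L$, and it does not depend on column $c$. This proves (a) and (b).

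For (c), take $b,b',i$ as in Lemma 4.3. The only entry of $\mathcal M_b\setminus\mathcal M_{b'}$ is $(i,b')$. Since $\mathcal M_{b'}(i)=b$, it is active exactly when $b'\in J$ and $b\in L$. Likewise, the only entry of $\mathcal M_{b'}\setminus\mathcal M_b$ is active exactly when $b\in J$ and $b'\in L$. Therefore

$$\sum_{e\in\mathcal M_b}a_e-\sum_{e\in\mathcal M_{b'}}a_e=1_L(b)-1_L(b').$$

Since the tree is connected, (c) follows.

For (d), let $(i,c)$ be active and put $l=\mathcal M_c(i)$. Replacing $(i,l)$ by $(i,c)$ in $\mathcal M_c$ gives a matching that avoids $l$. Hence $x_{ic}-x_{il}\ge S_l-S_c>0$. ∎

## 5. PROOF OF THEOREM 2.2

We carry out the steps of Section 3, setting up the first and third so that they also serve in Section 6.

**Step 1: Differentiating along the active entries.** Let $\mathbf X$ be an $(N-1)\times N$ matrix with independent entries of two kinds. A *free* entry has a density. A *frozen* entry is constant and is almost surely a minimum of its row.

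Fix $j$ and put $r=j(N-j)$. Below, $J$ ranges over the sets of $j$ columns and $L$ is its complement. The sets $U_J$ are disjoint, and their union is $\{\Delta_j>0\}$.

A *test function for $J$* is a function

$$\psi(y)=\varphi(y_1-y_N,\dots,y_{N-1}-y_N)$$

supported in $U_J$, where $\varphi$ is nonnegative, $C^1$ and compactly supported. Write $\partial_L\psi=\sum_{b\in L}\partial_b\psi$.

For a free entry $e$, let $F_e(x)$ be the value of $\psi(S)$ when $x_e$ is replaced by $x$. This is a bounded, nonnegative Lipschitz function determined by the other entries. By Lemma 4.5(b), the pair $(a_e,F_e)$ is independent of $x_e$.

**Lemma 5.1.** *Almost surely,*

$$\partial_L\psi(S)=\sum_{e\text{ free}}a_eF_e'(x_e),\qquad r\,\psi(S)=\sum_{e\text{ free}}a_eF_e(x_e).\tag{5.1}$$

*Proof.* As a function of $x_e$, each $S_b$ has the form $\min(x_e+p,\,q)$, where one of $p,q$ may be infinite. Except at one point at most, its derivative is $1\{e\in\mathcal M_b\}$. Since $x_e$ has a density, almost surely

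$$F_e'(x_e)=\sum_b\partial_b\psi(S)\,1\{e\in\mathcal M_b\}.$$

If $S\notin U_J$, all terms of (5.1) vanish. If $S\in U_J$, every active entry is free by Lemma 4.5(d). The second identity then follows from Lemma 4.5(a). By Lemma 4.5(c),

$$\sum_{e\text{ free}}a_eF_e'(x_e)=\sum_b\partial_b\psi(S)\,\big(\kappa+1_L(b)\big).$$

Finally $\sum_b\partial_b\psi=0$, because $\psi$ depends only on differences of coordinates. ∎

**Step 2: Integration by parts.** Let $\mathbf X$ be the padding of $\mathbf D+\mathbf C$, with the appended entries frozen. If $z\sim\exp(1)$ and $F$ is bounded and Lipschitz, then

$$\mathbb E\,F'(d+z)=\mathbb E\,F(d+z)-F(d).\tag{5.2}$$

Apply this to each free entry, conditionally on the others, with $d$ equal to the corresponding entry $d_e$ of $\mathbf D$. Lemma 5.1 gives

$$\mathbb E\,\partial_L\psi(S)=r\,\mathbb E\,\psi(S)-\sum_{e\text{ free}}\mathbb E\big(a_eF_e(d_e)\big)\ \le\ r\,\mathbb E\,\psi(S).\tag{5.3}$$

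**Step 3: From the differential inequality to domination.** Abbreviate $\Delta_j(S)$ to $\Delta_j$, and let $\Delta_{-j}$ be the vector of the other gaps.

**Lemma 5.2.** *Suppose $\mathbb E\,\partial_L\psi(S)\le r\,\mathbb E\,\psi(S)$ for every $J$ and every test function for $J$. Then for all $s\ge0$ and all Borel sets $G$,*

$$\mathbb P(\Delta_j>s,\ \Delta_{-j}\in G)\ \ge\ e^{-rs}\,\mathbb P(\Delta_j>0,\ \Delta_{-j}\in G).\tag{5.4}$$

*The same statement holds with both inequalities reversed.*

*Proof.* If $\psi$ is a test function for $J$, so is $\psi(\,\cdot-s1_L)$ for $s\ge0$. Hence $h(s)=\mathbb E\,\psi(S-s1_L)$ satisfies $h'\ge-rh$, and so $h(s)\ge e^{-rs}h(0)$.

Regard $U_J$ as an open subset of $\mathbb R^N$ modulo constant vectors. Two finite measures on an open set that are ordered on all nonnegative $C^1$ functions of compact support are ordered on all Borel subsets. Thus

$$\mathbb P(S-s1_L\in B)\ge e^{-rs}\,\mathbb P(S\in B)\tag{5.5}$$

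for every Borel $B\subseteq U_J$ that is invariant under adding constant vectors.

Take $B=\{y\in U_J:\Delta_{-j}(y)\in G\}$. Then $S-s1_L\in B$ exactly when $S\in U_J$, $\Delta_j>s$ and $\Delta_{-j}\in G$. Summing over $J$ gives (5.4). The reversed case is proved in the same way. ∎

Almost surely $\mathbf D+\mathbf C$ is generic and positive, so its increments are positive by Lemma 4.1. Lemma 4.2 and (5.4) now give

$$\mathbb P(\delta_t>s\mid\delta_0,\dots,\delta_{t-1})\ge e^{-r_ts}.$$

Construct a copy of $\delta$ one coordinate at a time, taking for $\delta_t$ the quantile of its conditional law at level $1-e^{-r_tY_t}$. This copy satisfies $\delta_t\ge Y_t$ for all $t$. Hence $\delta\succeq Y$.

**Step 4: The cases of equality.** First let $\mathbf D=\mathbf 0$. Replacing $x_e$ by 0 makes it a minimum of its row and does not change $a_e$. By Lemma 4.5(d),

$$a_eF_e(0)=0.\tag{5.6}$$

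So (5.3) is an equality, and hence so is (5.4). Each $\delta_t$ is then $\exp(r_t)$ and independent of the others, which means that $\delta$ has the law of $Y$. When $k=m$, adding a constant to a row does not change $\delta$. This proves both assertions of equality.

Conversely, suppose $\mathbb E(\delta_t)=1/r_t$ for some $t$, and put $j=n-k+t$. Since $\delta_t$ dominates $Y_t$, it must be $\exp(r_t)$. The inequalities (5.5) with $B=U_J$ then sum to an equality, so each of them is an equality. Applying (5.5) to $B$ and to $U_J\setminus B$ shows that it is an equality for every $B$.

It follows that $h(s)=e^{-rs}h(0)$ for every test function. Differentiating at zero, we see that every boundary term in (5.3) vanishes. Let $\mathbf X^e$ be $\mathbf X$ with $x_e$ replaced by $d_e$. Letting $\psi$ increase to the indicator of $U_J$ gives

$$\mathbb P\big(e\text{ is active for }J,\ S(\mathbf X^e)\in U_J\big)=0\tag{5.7}$$

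for all free $e$ and all $J$ of size $j$. We show that this fails in the two remaining cases.

*Case 1: $k<m$, $t=k$, and $d_{ic}>0$ for some $e=(i,c)$.* Let $J$ be the set of original columns. The original entries of $\mathbf X^e$ are all positive, so $S(\mathbf X^e)\in U_J$ by Lemmas 4.1 and 4.2. With positive probability, every original entry of row $i$ outside column $c$ exceeds the sum of all entries in the other rows. Since $k<m$, the matching $\mathcal M_c$ then sends row $i$ to an appended column. So $e$ is active, contradicting (5.7).

*Case 2: $k=m$, $t$ is arbitrary, and $d_{ic}>d_{il}$ for some $i,c,l$.* Put $e=(i,c)$ and choose $0<\gamma<d_{ic}-d_{il}$. Give each of the other $m-1$ original rows $i'$ its own column $c_{i'}\notin\{c,l\}$, which is possible since $m-1\le n-2$. Choose distinct numbers $\gamma_{i'}\in(0,\gamma)$. Consider the values

$$x_{ic}=d_{ic},\qquad x_{il}=d_{ic}-\gamma,\qquad x_{i'c_{i'}}=K,\qquad x_{i'c}=K+\gamma_{i'},$$

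where $K$ exceeds every entry of $\mathbf D$. Make all other original entries so large that none of the optimal matchings uses them.

The smallest matching of size $m$ uses the columns $l$ and $c_{i'}$. Deleting one of these moves its row to $c$, at an extra cost of $\gamma$ or $\gamma_{i'}$. So all increments are positive, $S_c$ is a smallest coordinate of $S$, and $S_l$ is the largest. Also $\mathcal M_c(i)=l$.

Let $J$ index the $j$ smallest coordinates of $S$. Then $S\in U_J$, $c\in J$ and $l\in L$, so $e$ is active. These facts persist under small changes of the original entries other than $e$. Each of those entries lies strictly above the corresponding entry of $\mathbf D$, so the event in (5.7) has positive probability. This contradiction completes the proof of Theorem 2.2. ∎

## 6. OTHER COST DISTRIBUTIONS

### 6.1. Proof of Theorem 2.4

Decompose the nonincreasing function $e^xg(x)$ into its level sets. This writes each law in (i) as a mixture of the point mass at 0 and of $\exp(1)$ laws conditioned on intervals $(0,u)$, with $0<u\le\infty$. Domination is preserved under mixing, so we may assume that each entry has one of these laws.

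Pad the matrix and freeze all the zeroes. For a free entry with upper limit $u$, integration by parts conditionally on the other entries gives

$$\mathbb E\big(a_eF_e'(x_e)\big)=\mathbb E\big(a_eF_e(x_e)\big)+\frac{e^{-u}\,\mathbb E\big(a_eF_e(u)\big)-\mathbb E\big(a_eF_e(0)\big)}{1-e^{-u}}.$$

The term at $u$ is absent if $u=\infty$. The matrix is nonnegative, so (5.6) still holds. Lemma 5.1 therefore yields

$$\mathbb E\,\partial_L\psi(S)\ge r\,\mathbb E\,\psi(S).$$

By Lemma 5.2, $\mathbb P(\delta_t>s\mid\delta_0,\dots,\delta_{t-1})\le e^{-r_ts}$. The quantile coupling of Step 3 proves (i).

In (ii), every $u$ is infinite, so (5.4) is an equality. Fix a set $I$ of indices and numbers $s_t\ge0$. Applying (5.4) once for each $t\in I$ gives

$$\mathbb P(\delta_t>s_t\text{ for }t\in I,\ \delta_t=0\text{ for }t\notin I)=\mathbb P\big(\{t:\delta_t>0\}=I\big)\prod_{t\in I}e^{-r_ts_t}.$$

This is (ii), with $\xi$ distributed as the indicator of $\{t:\delta_t>0\}$. ∎

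### 6.2. Proof of Theorem 2.5

By scaling, assume $\phi=1$. We need a substitute for (5.2).

**Lemma 6.1.** *Let $z$ have a log-concave density $g\le1$. Then $z$ can be coupled with a variable $\tilde z\ge z$ such that $\mathbb E\,F'(z)\le\mathbb E\,F(\tilde z)$ for every bounded nonnegative Lipschitz function $F$.*

*Proof.* Take $g$ upper semicontinuous, with maximum $g_0=g(x_0)\le1$. For $0<y<g_0$, let $\alpha(y)\le\beta(y)$ be the endpoints of the interval $\{g>y\}$. Let $\tilde z$ have the law of $\beta(y)$ for $y$ uniform on $(0,g_0)$. Then

$$\mathbb E\,F'(z)=\int_0^{g_0}\big(F(\beta(y))-F(\alpha(y))\big)\,dy\le g_0\,\mathbb E\,F(\tilde z)\le\mathbb E\,F(\tilde z).$$

For $x\ge x_0$ and $u\ge0$, log-concavity gives $g_0\,g(x+u)\le g(x)\,g(x_0+u)$. Integrating over $u$, we obtain

$$\mathbb P(z\ge x)\le g(x)/g_0\le\mathbb P(\tilde z\ge x).$$

Since also $\tilde z\ge x_0$, the variable $\tilde z$ dominates $z$. ∎

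Pad $\mathbf A$ with frozen rows of zeroes. Choose $\tilde x_e\ge x_e$ by Lemma 6.1, independently for the different free entries. For each $J$ of size $j=n-m+t$, take a test function $\psi_J\le1$, and write $a_e^J$ and $F_e^J$ for the corresponding quantities. Lemmas 5.1 and 6.1 give

$$\sum_J\mathbb E\,\partial_L\psi_J(S)\le\mathbb E\sum_{e\text{ free}}\ \sum_Ja_e^JF_e^J(\tilde x_e).\tag{6.1}$$

Raising an unmarked entry does not change $S$. The unmarked entries therefore contribute at most $r_t\sum_J\psi_J(S)\le r_t$ to the double sum. Each marked entry contributes at most 1, because the $\psi_J$ have disjoint supports. By Lemma 4.3 there are $2m$ marked free entries. Hence (6.1) is at most $r_t+2m$.

The same bound applies to the test functions $\psi_J(\,\cdot-s1_L)$. Thus

$$H(s)=\sum_J\mathbb E\,\psi_J(S-s1_L)$$

satisfies $H'\ge-(r_t+2m)$ for $s\ge0$. As each $\psi_J$ increases to the indicator of $U_J$, the value $H(s)$ tends to $\mathbb P(\delta_t>s)$. We conclude that

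$$\mathbb P(s<\delta_t\le s')\le(r_t+2m)(s'-s)\qquad\text{for }0\le s<s'.$$

By Lemma 4.1 there is no atom at zero, so the theorem follows. ∎

## 7. CONCLUDING REMARKS

The law found in [10] is the stochastic minimum over all nonnegative shifts of an exponential matrix, and the stochastic maximum over all patterns of zeroes. Two natural strengthenings of our statements are false.

First, Theorem 2.2 cannot hold with exponentials that are independent across different sizes $k$. At $\mathbf D=\mathbf 0$ the marginal laws agree, so such a domination would force all the increments to be independent. But for $m,n\ge2$, Lemma 4.1 gives $V_0^2-V_1^1\ge V_0^1$, and two independent exponentials cannot be ordered almost surely.

Second, Corollary 2.7 does not extend to the positions of the two smallest entries in each row. Condition both rows of a $2\times3$ exponential matrix to be increasing. After subtracting the minima, the rows are $(0,u,u+v)$ and $(0,u',u'+v')$, where $u,u'\sim\exp(2)$ and $v,v'\sim\exp(1)$ are independent. Then

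$$\delta_0=\min(u+v,\,u'+v')-\min(u,u').$$

This gives $\mathbb P(\delta_0>s)=2e^{-2s}-e^{-3s}$, whereas the unconditional probability is $e^{-2s}$.

We do not know whether the domination in Theorem 2.2 holds for all independent nonnegative costs with hazard rate at most 1.
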